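# A Coding Theorem for Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference (SIVI) approximates a posterior by mixing a simple kernel over a latent variable. Particle variational inference takes the mixing distribution to be an empirical measure. We determine what accuracy a given number of particles can reach in high dimension. We consider factorized kernels, and posteriors on $N$ blocks whose likelihood ratio to a product measure has a Gaussian limit. These include mean-field spin models, overparameterized regression, and two-layer Bayesian networks with a number of observations proportional to their width. With $e^{\rho N}$ particles, the smallest Kullback–Leibler divergence converges to the value $\Delta(\rho)$ of a convex problem on a single block. The same limit holds for the sampled SIVI bound, and for the best implicit mixing distribution carrying $\rho N$ nats of information. The error vanishes exactly when $\rho$ reaches a critical rate. In regression, this is the least rate at which the features of one block can be transmitted without bias and with an error no larger than the observation noise. For wide ReLU and tanh networks, it is finite when the variances of a Gaussian kernel depend on the latent variable, and infinite when one variance is shared.

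## 1 Introduction

Bayesian inference is carried out through a posterior $\pi$ that can rarely be computed. Variational inference replaces it by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|\pi)$. Semi-implicit variational inference (Yin and Zhou, 2018) enlarges the family by mixing. A semi-implicit distribution (SID) has the form
$$q_{k,r}=\int k(\cdot|z)\,r(\mathrm dz),$$
where $r$ is the mixing distribution. The kernel $k$ is usually factorized, most often as a diagonal Gaussian.

Lim and Johansen (2024) introduced particle variational inference (PVI), in which $r$ is an empirical measure on $M$ particles. They attribute its performance to the expressiveness of $r$ when $M$ is large, and they leave the design of the kernel open. Both points lead to the same question: *what is the best accuracy that $M$ particles can reach with a given class of kernels?* The known bounds are far apart. Mixing improves on the best single kernel by at most $\log M$ (Jaakkola and Jordan, 1998). If $\pi$ is itself a Gaussian mixture, the error is $O(\log M/M)$, with a constant that can be exponential in the dimension (Huix et al., 2024).

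We answer the question exactly for a class of posteriors on $N$ weakly interacting blocks. If $N^{-1}\log M\to\rho>0$, the optimal divergence, with no normalization by $N$, converges to
$$\Delta(\rho)=\min_{\mathrm{MI}(Z_1;X_1)\le\rho}\ \sum_{\nu>1}\tfrac12(\nu-1-\log\nu).$$
Here $X_1$ is one block, $Z_1$ is a latent variable for that block, and MI is mutual information. The numbers $\nu$ are the eigenvalues of the covariance operator left unexplained by $Z_1$, relative to the covariance operator of the posterior fluctuations.

The formula reflects the fact that mixing can add variance but cannot remove it. Suppose the posterior is narrower than its product approximation along one direction that is spread over all blocks. Then the kernel must be narrowed on a positive fraction of the blocks, and the latent variable must restore the lost variance in every other direction. Our theorem shows that this second-moment obstruction is the only one.

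Our contributions are the following: (1) we prove matching lower and upper bounds at every positive rate, for particles, for the sampled SIVI bound and for arbitrary mixing distributions (Theorem 4.1); (2) we show that, with unrestricted factors, boundedly many particles come arbitrarily close to an explicit error level, while beating that level takes exponentially many (Proposition 4); (3) we identify the critical rate in regression as an unbiased rate–distortion function (Proposition 5); (4) we compute or bound the rate in examples, and show that the choice of kernel decides whether it is finite (Section 5).

Section 2 compares three ways of measuring the size of a mixing distribution. Section 3 constructs $\Delta$, Section 4 states the main results, and Section 5 applies them. Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2 On the size of mixing distributions in SIDs

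Write $x=(x_1,\dots,x_N)$ with blocks $x_i\in\mathbb R^m$, and let $\mathcal K$ be a set of laws on $\mathbb R^m$. We consider all measurable kernels
$$k(\cdot|z)=\bigotimes_{i=1}^Nk_i(\cdot|z),\qquad k_i(\cdot|z)\in\mathcal K,$$
where $z$ lies in any standard Borel space. Lower bounds for this family hold for every network architecture and every optimizer.

Let $Z\sim r$ and $X\mid Z\sim k(\cdot|Z)$, and let $Z^1,\dots,Z^M$ be independent draws from $r$. Define
$$
\begin{aligned}
\mathcal E^{\rm inf}(M)&=\inf\big\{\mathrm{KL}(q_{k,r}\|\pi):\ \mathrm{MI}(Z;X)\le\log M\big\},\\
\mathcal E^{\rm par}(M)&=\inf_{k,\,z^1,\dots,z^M}\mathrm{KL}\Big(\tfrac1M\textstyle\sum_jk(\cdot|z^j)\,\Big\|\,\pi\Big),\\
\mathcal E^{\rm sur}(M)&=\inf_{k,r}\ \mathbb E\,\mathrm{KL}\Big(\tfrac1M\textstyle\sum_jk(\cdot|Z^j)\,\Big\|\,\pi\Big).
\end{aligned}
$$
The first allows any mixing distribution with a given information budget, including $M$ particles with unequal weights. The second is the best error available to PVI. The third is the smallest gap between the log-evidence and the surrogate bound of Yin and Zhou (2018) with $M$ samples in total.

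**Proposition 1 (Comparison of budgets).**

(a) $\mathcal E^{\rm inf}(M)\le\mathcal E^{\rm par}(M)\le\mathcal E^{\rm sur}(M)$.

(b) Let $q=q_{k,r}$, where $k$ is any kernel with $k(\cdot|Z)\ll q$ almost surely. Then
$$\mathbb E\,\mathrm{KL}\Big(\tfrac1M\textstyle\sum_jk(\cdot|Z^j)\,\Big\|\,\pi\Big)\le\mathrm{KL}(q\|\pi)+\mathbb E\log\Big(1+\dfrac1M\dfrac{\mathrm dk(\cdot|Z)}{\mathrm dq}(X)\Big).\tag{1}$$

(c) If $z\in\mathbb R^{d_z}$ and $\mathrm{KL}(k(\cdot|z)\|k(\cdot|z'))\le L^2|z-z'|^2$ for all $z,z'$, then
$$\mathrm{MI}(Z;X)\le d_z+\tfrac{d_z}2\log\big(1+L^2\,\mathbb E|Z|^2/d_z\big).$$

These facts are elementary, and (1) is the standard soft-covering inequality (see Hayashi, 2006). Appendix B gives the proofs. By (c), an implicit mixing distribution carries $o(N)$ nats whenever $d_z=o(N/\log N)$ and both $L$ and $\mathbb E|Z|^2$ are polynomial in $N$.

## 3 The rate–distortion function of a posterior

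### 3.1 Posteriors with a Gaussian limit

Let $p$ be a law on $\mathbb R^m$ and $p^N$ its $N$-fold product. Let $\mathbb H$ be the space of functions in $L^2(p)$ with mean zero. For $h\in\mathbb H$, set
$$W_N(h)=N^{-1/2}\sum_{i=1}^Nh(x_i).$$
Under $p^N$, these variables converge jointly in law to a centred Gaussian process $W$ with $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$.

We call an operator $C$ on $\mathbb H$ a *covariance* if it is self-adjoint, positive and boundedly invertible, and $C-I$ is Hilbert–Schmidt. For $b\in\mathbb H$, let $\mathcal N(b,C)$ be the law under which $W$ is Gaussian with mean $\langle b,h\rangle$ and covariance $\langle h,Ch'\rangle$. These laws are mutually equivalent by the Feldman–Hájek theorem (Bogachev, 1998). With $\kappa(t)=\frac12(t-1-\log t)$,
$$\mathrm{KL}\big(\mathcal N(b',C)\|\mathcal N(b,\Sigma)\big)=\tfrac12\|\Sigma^{-1/2}(b'-b)\|^2+\operatorname{tr}\kappa(\Sigma^{-1/2}C\Sigma^{-1/2}).\tag{2}$$
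The last term is $-\frac12$ times the logarithm of a Carleman–Fredholm determinant. It is therefore continuous in the covariance $C$ for the Hilbert–Schmidt norm (Simon, 2005, Chapter 9).

**Assumption 1 (Gaussian limit).** The posteriors are $\pi_N=e^{\Lambda_N}p^N$. There is a law $\Pi=\mathcal N(b,\Sigma)=e^\Lambda\mathcal N(0,I)$ such that, under $p^N$:

(i) for all $h_1,\dots,h_J\in\mathbb H$, the vector $(\Lambda_N,W_N(h_1),\dots,W_N(h_J))$ converges in law to $(\Lambda,W(h_1),\dots,W(h_J))$, where $W\sim\mathcal N(0,I)$;

(ii) $\sup_N\mathbb E[\Lambda_N^2+e^{(1+\eta)\Lambda_N}]<\infty$ for some $\eta>0$.

The law $p$ is the limiting marginal of the posterior and need not be the prior. The following criterion covers all the applications of this assumption in Section 5. For a self-adjoint trace-class operator $H=\sum_j\lambda_je_j\otimes e_j$, write $Q_N(H)=\sum_j\lambda_jW_N(e_j)^2$.

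**Proposition 2 (Quadratic posteriors).** Let $\pi_N\propto e^{U_N}p^N$ with $U_N=W_N(\ell_N)-\frac12Q_N(H_N)$. Suppose that $\ell_N\to\ell$ in $\mathbb H$, that $H_N\to H$ in trace norm, and that $I+H\succ0$. Suppose also that $\sup_N\mathbb E_{p^N}[U_N^2+e^{(1+\eta)U_N}]<\infty$ for some $\eta>0$. Then Assumption 1 holds with $\Sigma=(I+H)^{-1}$ and $b=\Sigma\ell$.

The proof is in Appendix C.

### 3.2 Kernels

**Assumption 2 (Kernel class).** One of the following holds.

(a) *Free-form factors.* The coordinates of a block are divided into groups that are independent under $p$, and $\mathcal K$ consists of all laws under which these groups are independent. With a single group, $\mathcal K$ consists of all laws on $\mathbb R^m$.

(b) *Gaussian factors.* The law $p$ is standard Gaussian, and $\mathcal K$ consists of the Gaussians with diagonal covariance. Zero variances are allowed.

In both cases $\mathcal K$ is weakly closed and contains $p$.

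### 3.3 The single-block problem

A *channel* is a pair $(Z_1,X_1)$ such that $X_1\sim p$ and the conditional law $k_{Z_1}$ of $X_1$ given $Z_1$ lies in $\mathcal K$. Let $\mu$ be the law of $k_{Z_1}$. It is a probability measure on $\mathcal K$ with barycentre $p$. Every such measure arises from a channel, so we also call $\mu$ a channel. Its *rate* and *residual covariance* are
$$\mathsf R(\mu)=\int\mathrm{KL}(k\|p)\,\mu(\mathrm dk)=\mathrm{MI}(Z_1;X_1),\qquad\langle h,D_\mu h\rangle=\int\operatorname{Var}_k(h)\,\mu(\mathrm dk).$$
Let $Ah=\mathbb E[h(X_1)|Z_1]$. This is a contraction from $\mathbb H$ to the space $\mathbb G$ of centred square-integrable functions of $Z_1$. Its adjoint is $A^*\psi=\mathbb E[\psi(Z_1)|X_1]$, and $D_\mu=I-A^*A$.

Put $\kappa_+(t)=\kappa(\max(t,1))$, which is convex and non-decreasing. Define
$$\mathsf J(\mu)=\operatorname{tr}\kappa_+\big(\Sigma^{-1/2}D_\mu\Sigma^{-1/2}\big),\qquad\Delta(\rho)=\inf\{\mathsf J(\mu):\mathsf R(\mu)\le\rho\}.\tag{3}$$
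The *critical rate* is
$$\rho^*=\inf\{\mathsf R(\mu):D_\mu\preceq\Sigma\},$$
with $\inf\emptyset=\infty$.

**Proposition 3 (Well-posedness).** Let $\mathcal K$ be weakly closed. Then $\mathsf J$ is finite, and
$$\mathsf J(\mu)=\sup\sum_{j=1}^J\kappa_+(\langle h_j,D_\mu h_j\rangle),\tag{4}$$
where the supremum is over finite families of bounded continuous $h_j\in\mathbb H$ with $\langle h_i,\Sigma h_j\rangle=\delta_{ij}$. The problem (3) is convex, and its infimum is attained whenever it is feasible. Moreover, $\Delta(\rho)=0$ if and only if $\rho\ge\rho^*$.

The proof is in Appendix C.

## 4 Theoretical analysis

A subscript $N$ indicates the errors of Section 2 for the posterior $\pi_N$.

**Theorem 4.1 (Coding theorem).** Under Assumptions 1 and 2, if $N^{-1}\log M_N\to\rho\in(0,\infty)$, then
$$\lim_{N\to\infty}\mathcal E_N^{\rm inf}(M_N)=\lim_{N\to\infty}\mathcal E_N^{\rm par}(M_N)=\lim_{N\to\infty}\mathcal E_N^{\rm sur}(M_N)=\Delta(\rho).$$
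In particular, the errors vanish if and only if $\rho\ge\rho^*$. The lower bound $\liminf_N\mathcal E_N^{\rm inf}(M_N)\ge\Delta(\rho)$ also holds for $\rho=0$, and for every weakly closed $\mathcal K$.

Appendices D.1 and D.2 contain the proof. The theorem shows that, at a positive rate, an implicit mixing distribution has no advantage over particles with the same information budget. It also shows that optimized particles have no advantage over independent draws from a well-chosen mixing distribution.

At rate zero the only channel is $\delta_p$. Hence
$$\Delta(0)=\tfrac12\sum_{\lambda>0}\big(\lambda-\log(1+\lambda)\big),$$
where $\lambda$ runs over the eigenvalues of $\Sigma^{-1}-I$.

**Proposition 4 (Bounded or exponential).** Suppose that Assumption 1 holds and that $\mathcal K$ consists of all laws on $\mathbb R^m$.

(a) For every $\varepsilon>0$ there is a fixed $M$ with $\limsup_N\mathcal E_N^{\rm par}(M)\le\Delta(0)+\varepsilon$. If $\Sigma\preceq I$, one can take $M=1$.

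(b) If $\limsup_N\mathcal E_N^{\rm inf}(M_N)<\Delta(0)$, then $\liminf_NN^{-1}\log M_N>0$.

Directions in which the posterior is wider than $p^N$ thus cost boundedly many particles. Directions in which it is narrower cost exponentially many.

The critical rate has a direct interpretation in the regression model
$$x\sim p^N,\qquad y_t=W_N(\phi_t)+\sigma\xi_t,\quad t=1,\dots,n.\tag{5}$$
Here $\sigma>0$, the features $\phi_t\in\mathbb H$ have fourth moments, and the $\xi_t$ are independent standard Gaussians. The number $n$ and the observations $y$ are fixed.

**Proposition 5 (Unbiased rate–distortion).** The posterior of (5) satisfies Assumption 1 with $\Sigma^{-1}=I+\sigma^{-2}\sum_t\phi_t\otimes\phi_t$. Its critical rate is the infimum of $\mathrm{MI}(Z_1;X_1)$ over channels that admit a decoder $\psi\in\mathbb G^n$ with
$$\mathbb E[\psi(Z_1)|X_1]=\phi(X_1),\qquad\operatorname{Cov}\big(\psi(Z_1)-\phi(X_1)\big)\preceq\sigma^2I_n.\tag{6}$$

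Under (6), the accumulated decoding errors are asymptotically Gaussian and independent of $x$, and they are small enough to be counted as part of the observation noise. Propositions 4 and 5 are proved in Appendix D.3.

## 5 Examples

The proofs for this section are in Appendix E.

### 5.1 Two closed forms

**Proposition 6.** Let $m=1$, let $\mathcal K$ consist of all laws on $\mathbb R$, and let
$$\pi_N\propto\exp\Big(-\frac\beta{2N}\big(\textstyle\sum_ix_i\big)^2\Big)\,p^N,\qquad\beta>-1.$$
Assumption 1 holds in both of the following cases.

(a) If $p$ is standard Gaussian, then $\Delta(\rho)=\kappa_+((1+\beta)e^{-2\rho})$. Gaussian factors attain the same value.

(b) If $p$ is uniform on $\{-1,1\}$, put $\iota(s)=\sum_{j\ge1}s^j/(2j(2j-1))$. Then $\Delta(\iota(s))=\kappa_+((1+\beta)(1-s))$ for $s\in[0,1]$.

For $\beta\le0$ the critical rate is zero. For $\beta>0$ it is $\frac12\log(1+\beta)$ in (a) and $\iota(\beta/(1+\beta))$ in (b). For example, in (b) with $\beta=1$, one product measure is asymptotically about $0.153$ nats from the posterior. Closing this gap takes about $e^{0.277N}$ particles.

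### 5.2 Impact of the kernel

A network with one hidden layer, standard Gaussian weights and output scaled by $N^{-1/2}$ is an instance of (5). Each block $x_i=(a_i,w_i)$ is a neuron, and $\phi_t(a,w)=a\,\varsigma(w\cdot u_t)$ for inputs $u_t$. Let $\Theta_{st}=\mathbb E_p[\nabla\phi_s\cdot\nabla\phi_t]$ be the neural tangent kernel matrix.

**Proposition 7.** Let $\varsigma$ be ReLU or tanh, and suppose that some input is non-zero.

(a) For diagonal Gaussian factors, $0<\rho^*\le\frac m2\big(1+\log(1+\|\Theta\|_{\rm op}/\sigma^2)\big)$.

(b) If in addition $\varsigma=\tanh$ and some input has no zero coordinate, then $\rho^*=m\log(1/\sigma)+O(1)$ as $\sigma\to0$.

(c) Consider kernels $\mathcal N(f_N(z),s_N^2I)$, with arbitrary maps $f_N$ and scalars $s_N$. If the resulting SIDs satisfy $\mathrm{KL}(q_N\|\pi_N)\to0$, then $\mathrm{MI}(Z;X)/N\to\infty$.

Part (c) covers the Constant, Push, Skip and LSkip kernels compared in Section 5.1 of Lim and Johansen (2024). With these kernels, no exponential number of particles makes the error vanish. By (a), an exponential number suffices once each neuron has its own latent-dependent variance. By (b), the critical number is $(c_\sigma/\sigma)^{Nm}$ with $c_\sigma$ of order one, which is the size of a grid of mesh $\sigma$ on the whole parameter space.

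### 5.3 Bayesian neural networks with many observations

The theorem also applies when the data move every neuron away from its prior. Let $f_x(u)=N^{-1}\sum_i\varphi(x_i,u)$ with $\varphi$ bounded and measurable, and give the neurons independent priors $p_0$. Take $n=\lfloor\alpha N\rfloor$ independent copies $(u_t,y_t)$ of a pair $(u,y)$ with $y$ bounded, and let
$$\pi_N\propto\exp\Big(-\frac1{2\sigma^2}\sum_{t\le n}(y_t-f_x(u_t))^2\Big)\,p_0^N.$$
For a law $\nu$, write $f_\nu(u)=\int\varphi(\cdot,u)\,\mathrm d\nu$.

**Proposition 8.** The functional $\nu\mapsto\mathrm{KL}(\nu\|p_0)+\frac\alpha{2\sigma^2}\mathbb E(y-f_\nu(u))^2$ has a unique minimizer $p$. Put $\phi_u=\varphi(\cdot,u)-f_p(u)$, and let $\mathcal K$ consist of all laws on $\mathbb R^m$. Then the conclusions of Theorem 4.1 hold in probability over the data, with
$$\Sigma^{-1}=I+\alpha\sigma^{-2}\,\mathbb E[\phi_u\otimes\phi_u].$$

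### 5.4 Gaussian posteriors with arbitrary dependence

Assumption 1 keeps $\pi_N$ within bounded divergence of a product measure. For Gaussian posteriors, a non-asymptotic counterpart of Theorem 4.1 holds without this restriction.

**Proposition 9.** Let $m=1$, let $\pi$ be Gaussian on $\mathbb R^N$ with covariance matrix $S\succ0$, and let $\mathcal K$ contain the univariate Gaussians. Define
$$\Delta_S(R)=\inf\Big\{\operatorname{tr}\kappa(S^{-1/2}CS^{-1/2}):\ 0\prec D\preceq C,\ D\text{ diagonal},\ \tfrac12\log\tfrac{\det C}{\det D}\le R\Big\}.$$
Then $\mathcal E^{\rm inf}(M)=\Delta_S(\log M)$. For $0<t\le\log M$,
$$\mathcal E^{\rm sur}(M)\le\Delta_S(\log M-t)+\frac{2\log M}t\exp\Big(-\frac{t^2}{4\log M}\Big).$$

## 6 Conclusion, Limitations, and Future Work

For posteriors with a Gaussian limit, the trade-off between the size of a mixing distribution and the accuracy of SIVI reduces to a convex problem on one block. This gives a criterion for comparing kernel classes, and it shows that the choice of class can decide whether any exponential number of particles suffices.

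The upper bounds concern approximation. We do not show that the PVI dynamics find the optimal particles. The kernels factorize across blocks, so full-covariance Gaussians are not covered. Assumption 1 also excludes non-Gaussian limits, such as those of logistic likelihoods with finitely many observations. Exact formulas for these limits, and for non-Gaussian posteriors whose divergence from every product measure grows with $N$, remain open.

## A Related work

We discuss three areas: mixtures in variational inference, common information, and mean-field approximation.

*Mixtures.* The role of mutual information in mixture approximations goes back to Jaakkola and Jordan (1998). Lange et al. (2022) use it to interpolate between sampling and variational inference. Huix et al. (2024) give upper bounds for a fixed target and kernel. Ma et al. (2024) give upper and lower bounds for approximating Gaussian location mixtures by finite ones. Plummer (2025) develops approximation and statistical theory for SIVI. We know of no earlier exact high-dimensional limit for the optimal error as a function of the exponential rate of the number of components.

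*Common information.* Random coding and soft covering come from Wyner (1975) and from channel resolvability (Han and Verdú, 1993; Hayashi, 2006). Multivariate and Gaussian common information are treated by Xu et al. (2016), and the zero-error endpoint of Proposition 9 is a Gaussian common information. Li and El Gamal (2017) give one-shot bounds for log-concave laws. Wyner's theorem concerns many independent copies of a fixed joint law. Theorem 4.1 concerns one copy of a law with a growing number of interacting blocks, and its constraint is an operator inequality for their fluctuations. The spectrum of $A^*A$ also appears in the analysis of permutation mixtures by Han and Niles-Weed (2024).

*Mean-field approximation.* Gaussian limits of the kind in Assumption 1 are classical for mean-field Gibbs measures (Ben Arous and Brunaud, 1990; Ben Arous and Zeitouni, 1999). Eldan (2018) and Austin (2019) decompose low-complexity measures into approximate products, with transport error $o(N)$. At that resolution, our posteriors are already product measures. For wide networks, Coker et al. (2022) show that a single mean-field Gaussian can revert to the prior, and Zhang and Randrianarisoa (2026) study the effect of tempering. Harvey et al. (2026) show that low-rank-plus-diagonal Gaussians overestimate the predictive variance on the training set in linear regression.

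## B Proofs in Section 2

**Proof of Proposition 1.** (a) A latent variable with $M$ values carries at most $\log M$ nats, and an infimum is at most an average.

(b) Let $\hat q=M^{-1}\sum_jk(\cdot|Z^j)$. Since $\mathbb E\hat q=q$,
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)=\mathrm{KL}(q\|\pi)+\mathbb E\,\mathrm{KL}(\hat q\|q).$$
By symmetry, the last term is $\mathbb E\log(\mathrm d\hat q/\mathrm dq)(X)$ with $X\sim k(\cdot|Z^1)$. Apply Jensen's inequality conditionally on $(Z^1,X)$. Each term with $j\ge2$ has conditional mean $1/M$.

(c) Let $Z'=Z+\xi/L$ with $\xi$ an independent standard Gaussian. Then
$$\mathrm{MI}(Z;X)\le\mathrm{MI}(Z;Z')+\mathrm{MI}(Z;X|Z').$$
The Gaussian channel capacity bounds the first term by $\frac{d_z}2\log(1+L^2\mathbb E|Z|^2/d_z)$. The second term is at most $\mathbb E\,\mathrm{KL}(k(\cdot|Z)\|k(\cdot|Z'))\le d_z$. ∎

## C Proofs in Section 3

**Proof of Proposition 2.** The maps $W_N$ and $Q_N$ are linear. Under $p^N$ they satisfy $\mathbb E|W_N(\ell)|\le\|\ell\|$ and $\mathbb E|Q_N(H)|\le\|H\|_{\rm tr}$. We may therefore replace $(\ell_N,H_N)$ by $\ell$ and a finite-rank truncation of $H$, with an $L^1$ error that is arbitrarily small for large $N$.

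The central limit theorem then shows that $U_N$ converges in law to $U=W(\ell)-\frac12\sum_j\lambda_jW(e_j)^2$, jointly with any finite family $W_N(h_j)$. Uniform integrability gives $\mathbb Ee^{U_N}\to\mathbb Ee^U\in(0,\infty)$. Completing the square in an eigenbasis of $H$ identifies $e^U/\mathbb Ee^U$ as the density of $\mathcal N(\Sigma\ell,\Sigma)$. Both parts of Assumption 1 follow, since $\Lambda_N=U_N-\log\mathbb Ee^{U_N}$. ∎

**Proof of Proposition 3.** Let $\Gamma=\Sigma^{-1/2}D_\mu\Sigma^{-1/2}$. Then $0\preceq\Gamma\preceq\Sigma^{-1}$, and $\Sigma^{-1}-I$ is Hilbert–Schmidt. By the min–max principle, the spectrum of $\Gamma$ above $1$ consists of eigenvalues $\nu_j$ with $\sum_j(\nu_j-1)^2<\infty$. Hence $\mathsf J(\mu)<\infty$.

For a family as in (4), the vectors $e_j=\Sigma^{1/2}h_j$ are orthonormal. Jensen's inequality for spectral measures gives
$$\sum_j\kappa_+(\langle e_j,\Gamma e_j\rangle)\le\sum_j\langle e_j,\kappa_+(\Gamma)e_j\rangle\le\mathsf J(\mu).$$
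Finite families of eigenvectors approach equality. Bounded continuous centred functions are dense in $\mathbb H$, so approximation and Gram–Schmidt orthonormalization give (4).

For bounded continuous $h$, the map $\mu\mapsto\langle h,D_\mu h\rangle$ is affine and weakly continuous. By (4), $\mathsf J$ is convex and lower semicontinuous. The rate $\mathsf R$ is affine and lower semicontinuous. A family of laws of random probability measures is tight whenever its barycentres are tight (Sznitman, 1991, proof of Proposition I.2.2). The channels therefore form a compact set, and the infima defining $\Delta$ and $\rho^*$ are attained when finite. Finally, $\mathsf J(\mu)=0$ exactly when $D_\mu\preceq\Sigma$. ∎

## D Proofs in Section 4

All arguments in this appendix apply equally along subsequences of $N$.

### D.1 The lower bound in Theorem 4.1

**Lemma D.1.** Suppose that Assumption 1 holds. Let $q_N$ be SIDs with factorized kernels such that $\mathrm{KL}(q_N\|\pi_N)\to L<\infty$ and $\limsup_N\mathrm{MI}(Z;X)/N\le\rho$. Let $\mu_N$ be the law of $k_i(\cdot|Z)$, with $i$ uniform on $\{1,\dots,N\}$ and independent of $Z$. Then the barycentres of $\mu_N$ converge to $p$. A subsequence of $\mu_N$ converges weakly to some $\mu$ with barycentre $p$, $\mathsf R(\mu)\le\rho$ and $\mathsf J(\mu)\le L$.

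*Proof.* **Step 1: the rate.** The Donsker–Varadhan inequality gives
$$\eta\,\mathbb E_{q_N}\Lambda_N^+\le\mathrm{KL}(q_N\|\pi_N)+\log\mathbb E_{\pi_N}e^{\eta\Lambda_N^+}.$$
The right side is bounded by Assumption 1(ii), so $\mathrm{KL}(q_N\|p^N)=O(1)$. Since the kernel factorizes,
$$N\int\mathrm{KL}(k\|p)\,\mu_N(\mathrm dk)=\mathbb E\,\mathrm{KL}(k(\cdot|Z)\|p^N)=\mathrm{MI}(Z;X)+\mathrm{KL}(q_N\|p^N)\le\rho N+o(N).$$
The barycentre $\bar q_N$ of $\mu_N$ is the average of the block marginals of $q_N$. Convexity and superadditivity of relative entropy give
$$\mathrm{KL}(\bar q_N\|p)\le N^{-1}\mathrm{KL}(q_N\|p^N)\to0.$$
Thus $(\mu_N)$ is tight. Pass to a subsequence with limit $\mu$. Its barycentre is $p$, and lower semicontinuity gives $\mathsf R(\mu)\le\rho$.

**Step 2: passing to the fluctuations.** Fix $h_1,\dots,h_J$ as in (4), and put $Y_N=(W_N(h_j))_{j\le J}$. By Assumption 1, the law of $Y_N$ under $\pi_N$ converges to $\mathcal N(c,I_J)$, where $c_j=\langle b,h_j\rangle$. Since $\mathrm{KL}(q_N\|\pi_N)$ is bounded, $Y_N$ is also tight under $q_N$. Let $Y$ be its limit in law along a further subsequence.

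We apply, in order, data processing with lower semicontinuity, superadditivity, and the Gaussian maximum entropy bound:
$$L\ge\mathrm{KL}(\operatorname{Law}Y\|\mathcal N(c,I_J))\ge\sum_j\mathrm{KL}(\operatorname{Law}Y_j\|\mathcal N(c_j,1))\ge\sum_j\kappa(\operatorname{Var}Y_j).\tag{7}$$
The variances are finite because the divergences are.

**Step 3: a lower bound on each variance.** Under the joint law of $(Z,X)$, write $W_N(h_j)=a_N+S_N$ with $a_N=\mathbb E[W_N(h_j)|Z]$. Given $Z$, the variable $S_N$ is a normalized sum of independent, centred, uniformly bounded terms. Hence $\sup_N\mathbb ES_N^4<\infty$, and
$$\mathbb ES_N^2=\int\operatorname{Var}_k(h_j)\,\mu_N(\mathrm dk)\to\langle h_j,D_\mu h_j\rangle.$$
The pairs $(a_N,S_N)$ are tight. Let $(a,S)$ be a limit point, so that $a+S$ has the law of $Y_j$. Uniform integrability gives $\mathbb ES^2=\langle h_j,D_\mu h_j\rangle$. It also gives $\mathbb E[Sf(a)]=0$ for every bounded continuous $f$, so $\mathbb E[S|a]=0$. Since $S$ and $a+S$ are square-integrable, so is $a$. Therefore
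$$\operatorname{Var}Y_j=\operatorname{Var}a+\mathbb ES^2\ge\langle h_j,D_\mu h_j\rangle.$$
As $\kappa\ge\kappa_+$ and $\kappa_+$ is non-decreasing, (7) and (4) yield $L\ge\mathsf J(\mu)$. ∎

If all factors lie in a weakly closed $\mathcal K$, then $\mu(\mathcal K)=1$. Applying the lemma to near-minimizers along a subsequence that attains a finite lower limit gives $\liminf_N\mathcal E_N^{\rm inf}(M_N)\ge\Delta(\rho)$.

### D.2 The upper bound in Theorem 4.1

Fix $M_N$ with $N^{-1}\log M_N\to\rho>0$. For $b'\in\mathbb H$ and a covariance $C$, call $(b',C)$ *attainable* if
$$\limsup_N\mathcal E_N^{\rm sur}(M_N)\le\mathrm{KL}(\mathcal N(b',C)\|\Pi).$$
By the continuity of (2), attainability passes to limits in the norm of $\mathbb H$ and the Hilbert–Schmidt norm, provided the limiting operator is a covariance.

For a channel of finite rate, let $\imath=\log(\mathrm dk_{Z_1}/\mathrm dp)(X_1)$. Call the channel *tame* if $\mathbb E\operatorname{Var}(\imath|Z_1)<\infty$.

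**Lemma D.2.** Consider a tame channel of rate less than $\rho$. Let $v\in\mathbb G$, and let $B\succ-I$ be a self-adjoint operator of finite rank on $\mathbb G$. Then $(A^*v,\,I+A^*BA)$ is attainable.

*Proof.* Let $\psi=(\psi_1,\dots,\psi_J)$ be an orthonormal family whose span contains $v$ and the range of $B$. Identify $v$ and $B$ with their coordinates in this basis. Let $(Z_i,X_i)_{i\le N}$ be independent copies of the channel, and write $Z=(Z_i)$ and $X=(X_i)$. Set
$$\Psi_N=N^{-1/2}\sum_i\psi(Z_i),\qquad V_N=W_N(A^*\psi).$$

**Step 1: the mixing distribution.** Choose $\rho'$ larger than the rate of the channel and $\varepsilon>0$ with $\rho'+3\varepsilon<\rho$. The event
$$T_N=\Big\{\sum_i\mathrm{KL}(k_{Z_i}\|p)\le\rho'N\Big\}$$
has probability tending to one. Let $\omega\ge0$ be bounded and continuous on $\mathbb R^J$, with mean one under the standard Gaussian. Put $\omega_N=\omega(\Psi_N)\mathbf 1_{T_N}/c_N$, where $c_N\to1$ normalizes the mean. These weights are uniformly bounded for large $N$.

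Let $r_N$ be the law of $Z$ reweighted by $\omega_N$, and take the kernel $\bigotimes_ik_{z_i}$. The resulting SID is
$$q_N=G_N\,p^N,\qquad G_N=\mathbb E[\omega_N|X].$$

**Step 2: its limit.** Let $\Psi_N'$ be a conditionally independent copy of $\Psi_N$ given $X$. The three vectors $V_N$, $\Psi_N-V_N$ and $\Psi_N'-V_N$ are uncorrelated. By the central limit theorem, they converge jointly to independent Gaussians $V,\zeta,\zeta'$.

Put $\bar\omega(s)=\mathbb E\,\omega(s+\zeta)$, which is bounded and continuous. Then
$$\mathbb E\big(\mathbb E[\omega(\Psi_N)|X]-\bar\omega(V_N)\big)^2=\mathbb E\big[(\omega(\Psi_N)-\bar\omega(V_N))(\omega(\Psi_N')-\bar\omega(V_N))\big]\to0.$$
Hence $G_N-\bar\omega(V_N)\to0$ in $L^2(p^N)$. By Assumption 1(i), $(G_N,\Lambda_N)$ converges in law to $(G,\Lambda)$, where $G=\bar\omega(W(A^*\psi))$. Since $G_N$ is bounded and $\Lambda_N$ is uniformly integrable,
$$\mathrm{KL}(q_N\|\pi_N)=\mathbb E[G_N\log G_N-G_N\Lambda_N]\to\mathbb E[G\log G-G\Lambda].\tag{8}$$

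**Step 3: drawing the particles.** Let $S_N=\sum_i(\imath_i-\mathbb E[\imath_i|Z_i])$. On $T_N$ we have $\sum_i\imath_i\le\rho'N+S_N$. For large $N$, the ratio in (1) therefore satisfies
$$\frac{e^{\sum_i\imath_i}}{M_NG_N}\le\frac{e^{-\varepsilon N}}{G_N}\cdot e^{S_N-2\varepsilon N}.$$
Use $1+st\le(1+s)(1+t)$ and the fact that $t\mapsto\log(1+e^t)$ is increasing and 1-Lipschitz. The logarithm in (1) is then at most
$$\frac{e^{-\varepsilon N}}{G_N}+e^{-\varepsilon N}+(S_N-\varepsilon N)_+.$$
We take expectations under the reweighted law. The first term has mean at most $e^{-\varepsilon N}$, because $X\sim G_Np^N$. The mean of the last term is at most a constant times its unweighted mean, and
$$\mathbb E(S_N-\varepsilon N)_+\le\varepsilon^{-1}\,\mathbb E\big[(S_N^2/N)\mathbf 1\{S_N>\varepsilon N\}\big]\to0.$$
The convergence holds because, by tameness, $S_N$ is a sum of i.i.d. centred square-integrable variables, so $S_N^2/N$ is uniformly integrable. Combining (1) and (8) gives
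$$\limsup_N\mathcal E_N^{\rm sur}(M_N)\le\mathbb E[G\log G-G\Lambda].\tag{9}$$

**Step 4: the choice of weight.** Take $\zeta$ independent of $W$ and put $\Psi=W(A^*\psi)+\zeta$. This vector is standard Gaussian, and $G=\mathbb E[\omega(\Psi)|W]$. For each $h$, the difference $W(h)-\sum_j\langle h,A^*\psi_j\rangle\Psi_j$ is independent of $\Psi$.

Let $\omega^*$ be the density of $\mathcal N(v,I_J+B)$ relative to $\mathcal N(0,I_J)$. Reweighting by $\omega^*(\Psi)$ therefore gives $W$ the law $\mathcal N(A^*v,I+A^*BA)$. Its density is $G^*=\mathbb E[\omega^*(\Psi)|W]$.

Apply (9) with $\omega$ proportional to $\min(\omega^*,c)$, and let $c\to\infty$. The corresponding densities $G$ converge to $G^*$ and are eventually bounded by $2G^*$. By (2), the law with density $G^*$ has finite divergence from both $\mathcal N(0,I)$ and $\Pi$. Hence $G^*|\log G^*|$ and $G^*|\Lambda|$ are integrable. Dominated convergence completes the proof. ∎

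**Lemma D.3.** Under Assumption 2, Lemma D.2 holds without tameness. Moreover, there is a channel $\mu_0$ of finite rate whose operator $A$ is injective.

*Proof.* *Gaussian factors.* At finite rate, the conditional standard deviations $s_1,\dots,s_m$ are almost surely positive. Let $\xi$ be $X_1$ standardized by its conditional mean and standard deviations. Then
$$\imath=\tfrac12|X_1|^2-\tfrac12|\xi|^2-\sum_l\log s_l.\tag{10}$$
Both $X_1$ and $\xi$ are standard Gaussian, and the last term depends only on $Z_1$. So every channel of finite rate is tame.

For $\mu_0$, take $X_1=(Z_1+\xi)/\sqrt2$ with $Z_1$ and $\xi$ independent standard Gaussians. Then $A^*A$ multiplies Hermite polynomials of degree $j$ by $2^{-j}$, so $A$ is injective.

*Free-form factors.* Take an increasing sequence of finite partitions of $\mathbb R^m$ that generates the Borel sets, each a product of partitions of the groups. Let $\mathsf P_j$ be conditional expectation under $p$ given the $j$th partition. Replace $k_z$ by $\sum_Ek_z(E)\,p(\cdot|E)$, summing over the cells $E$ of positive $p$-measure.

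The new laws lie in $\mathcal K$ and have barycentre $p$. The rate does not increase, by data processing. Their densities relative to $p$ are uniformly bounded, so the new channel is tame. Its operator is $A\mathsf P_j$. By Lemma D.2, $(\mathsf P_jA^*v,\,I+\mathsf P_jA^*BA\mathsf P_j)$ is attainable. Since $\mathsf P_j\to I$ strongly and $B$ has finite rank, we can pass to the limit.

For $\mu_0$, let $p_l$ be the marginal of group $l$. Choose centred functions $f_{l,j}$, bounded by one, whose span is dense in the centred subspace of $L^2(p_l)$. Let $Z_1$ consist of independent indices $j_l$ of full support and independent fair signs $\epsilon_l$. Put
$$k_{Z_1}=\bigotimes_l(1+\epsilon_lf_{l,j_l})\,p_l.$$
The barycentre is $p$ and the rate is at most $m\log2$. These densities span a dense subspace of $L^2(p)$, so $A$ is injective. ∎

**Lemma D.4.** Under Assumption 2, if $\mathsf R(\mu)<\rho$ and $A$ is injective, then $\limsup_N\mathcal E_N^{\rm sur}(M_N)\le\mathsf J(\mu)$.

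*Proof.* With $\Gamma=\Sigma^{-1/2}D_\mu\Sigma^{-1/2}$, define
$$C=\Sigma^{1/2}\big(I+(\Gamma-I)_+\big)\Sigma^{1/2}.$$
The proof of Proposition 3 shows that $(\Gamma-I)_+$ is Hilbert–Schmidt, so $C$ is a covariance. We have $C\succeq D_\mu$, and (2) gives $\mathrm{KL}(\mathcal N(b,C)\|\Pi)=\mathsf J(\mu)$. It remains to show that $(b,C)$ is attainable.

Let $T=A^*A$, so that $C-I\succeq-T$. Let $P$ be the spectral projection of $T$ on $[\delta,1]$. Define the bounded operators
$$U=AT^{-1}P,\qquad B=U(C-I)U^*.$$
Then $A^*U=P$ and $A^*BA=P(C-I)P$. The operator $UTU^*=AT^{-1}PA^*$ is an orthogonal projection, so $B\succeq-UTU^*\succeq-I$.

The operator $B$ is Hilbert–Schmidt. Truncating its spectral expansion and multiplying by factors increasing to one, we approximate it in that norm by finite-rank operators $B'\succ-I$. By Lemmas D.2 and D.3 with $v=Ub$, the pair $(Pb,\,I+P(C-I)P)$ is attainable. Since $T$ is injective, $P\to I$ strongly as $\delta\to0$. This pair therefore converges to $(b,C)$ in the required norms. ∎

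**Proof of Theorem 4.1.** Let $\mu$ attain $\Delta(\rho)$, and put
$$\mu_t=(1-t-t^2)\mu+t\,\delta_p+t^2\mu_0.$$
Its rate is at most $(1-t)\rho+t^2\mathsf R(\mu_0)$, which is less than $\rho$ for small $t>0$. Its operator $A$ is injective, because $I-D_{\mu_t}\succeq t^2(I-D_{\mu_0})$. Since $\mathsf J$ is convex and finite, $\limsup_{t\to0}\mathsf J(\mu_t)\le\Delta(\rho)$. Lemma D.4 now gives $\limsup_N\mathcal E_N^{\rm sur}(M_N)\le\Delta(\rho)$.

Together with Appendix D.1 and Proposition 1(a), this proves the three limits. The statement about $\rho^*$ follows from Proposition 3. ∎

### D.3 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Part (b) is the lower bound of Theorem 4.1 at $\rho=0$, applied along a subsequence.

For (a), equation (2) gives $\mathrm{KL}(\mathcal N(b,I+(\Sigma-I)_+)\|\Pi)=\Delta(0)$. By continuity, there are bounded functions $b',f_1,\dots,f_J\in\mathbb H$ such that
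$$\mathrm{KL}\Big(\mathcal N\big(b',I+\textstyle\sum_jf_j\otimes f_j\big)\,\Big\|\,\Pi\Big)\le\Delta(0)+\varepsilon/2.$$
This Gaussian law is the mixture of $\mathcal N(h,I)$ over $h=b'+\sum_j\xi_jf_j$, with independent standard Gaussian $\xi_j$. The mutual information between $h$ and $W$ is at most $\frac12\mathbb E\|h\|^2<\infty$. The last term in (1) therefore tends to zero as $M\to\infty$, by dominated convergence. So there are bounded $h_1,\dots,h_M\in\mathbb H$ with
$$\mathrm{KL}\Big(\tfrac1M\textstyle\sum_j\mathcal N(h_j,I)\,\Big\|\,\Pi\Big)\le\Delta(0)+\varepsilon.\tag{11}$$
If $\Sigma\preceq I$, we can take $J=0$ and $M=1$.

For large $N$, use the $M$ product measures $((1+h_j/\sqrt N)p)^N$. Their densities relative to $p^N$ are bounded in $L^4$. They equal $\exp(W_N(h_j)-\frac12\|h_j\|^2+o(1))$ in probability. By Assumption 1 and Hölder's inequality, the integrand in (8) for their mixture is uniformly integrable. Its divergence from $\pi_N$ thus converges to the left side of (11). ∎

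**Proof of Proposition 5.** Apply Proposition 2 with $\ell=\sigma^{-2}\sum_ty_t\phi_t$ and $H=\sigma^{-2}\sum_t\phi_t\otimes\phi_t$. The exponent $U_N$ is at most $|y|^2/(2\sigma^2)$, and it is bounded in $L^2$ because the features have fourth moments.

Define $\Phi:\mathbb R^n\to\mathbb H$ by $\Phi c=\sum_tc_t\phi_t$, and put $K=\Phi^*\Phi$. The Woodbury identity shows that $D_\mu\preceq\Sigma$ is equivalent to
$$\Phi(K+\sigma^2I_n)^{-1}\Phi^*\preceq A^*A.\tag{12}$$
Douglas's lemma (1966) states that bounded operators satisfy $FF^*\preceq GG^*$ if and only if $F=GV$ for a contraction $V$. So (12) holds if and only if $\Phi=A^*\Psi$ for some $\Psi:\mathbb R^n\to\mathbb G$ with $\Psi^*\Psi\preceq K+\sigma^2I_n$.

Let $\psi_t$ be the image under $\Psi$ of the $t$th basis vector. The identity $\Phi=A^*\Psi$ is the unbiasedness condition in (6). Under this condition, $\operatorname{Cov}(\psi-\phi)=\Psi^*\Psi-K$. ∎

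## E Proofs in Section 5

**Proof of Proposition 6.** Let $e(x)=x$. In both cases $W_N(e)$ is sub-Gaussian with variance proxy one, so $\mathbb Ee^{\theta W_N(e)^2/2}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$. Proposition 2 applies with $H=\beta\,e\otimes e$.

(a) The Gaussian maximum entropy bound gives $\mathbb E\operatorname{Var}(X_1|Z_1)\ge e^{-2\rho}$ at rate at most $\rho$. Testing with $\sqrt{1+\beta}\,e$, as in the proof of (4), gives the lower bound. The Gaussian channel with conditional variance $e^{-2\rho}$ attains it. Indeed, its residual covariance and $\Sigma$ are both diagonal in the Hermite basis, and only the degree-one eigenvalue of $\Gamma$ can exceed one.

(b) The space $\mathbb H$ is spanned by $e$. If $v=\mathbb E[X_1|Z_1]$, then $D_\mu=1-\mathbb Ev^2$ and $\mathsf R(\mu)=\mathbb E\,\iota(v^2)\ge\iota(\mathbb Ev^2)$. Equality holds when $v=\pm\sqrt s$ with equal probabilities. ∎

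**Proof of Proposition 7.** (a) Some $\phi_t$ is non-zero, so $\Delta(0)>0$ and $\rho^*>0$.

Put $s=\sigma^2/\|\Theta\|_{\rm op}$. Let $\tau\in(0,1)$ have distribution function $t^{1/s}$, so that $\mathbb E\tau^j=1/(1+sj)$. With $Y$ and $\xi$ independent standard Gaussians, independent of $\tau$, take
$$Z_1=(\tau,Y),\qquad X_1=\sqrt\tau\,Y+\sqrt{1-\tau}\,\xi.$$
Then $A^*A$ multiplies Hermite polynomials of degree $j$ by $1/(1+sj)$. If $f$ has Hermite components $f_j$, then $\sum_jj\|f_j\|^2=\mathbb E|\nabla f|^2$. For $h\in\mathbb H$ and $c\in\mathbb R^n$, the Cauchy–Schwarz inequality therefore gives
$$\langle h,\Phi c\rangle^2\le\|Ah\|^2\,c^\top(K+s\Theta)c\le\|Ah\|^2\,c^\top(K+\sigma^2I_n)c.$$
Optimizing over $c$ gives (12). By (10), the rate is
$$-\frac m2\mathbb E\log(1-\tau)=\frac m2\sum_{j\ge1}\frac1{j(1+sj)}\le\frac m2\big(1+\log(1+1/s)\big).$$

(b) Let $\phi$ be the feature of an input with no zero coordinate. Consider a diagonal Gaussian channel of finite rate that satisfies (6). Then $\mathbb E\operatorname{Var}(\phi(X_1)|Z_1)\le\sigma^2$.

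The sign of $\partial_l\phi$ does not depend on the $l$th coordinate. Condition on the other coordinates and use $\operatorname{Var}f(\xi)\ge(\mathbb Ef'(\xi))^2$ for a standard Gaussian $\xi$. With Jensen's inequality, this gives
$$\operatorname{Var}_k\phi\ge s_l^2\,(\mathbb E_k|\partial_l\phi|)^2\ge s_l^2\exp\big(2\,\mathbb E_k\log|\partial_l\phi|\big).$$
Taking logarithms and averaging over $k$ yields $\log\sigma\ge\mathbb E\log s_l+\mathbb E_p\log|\partial_l\phi|$. For tanh, the last expectation is finite. By (10), the rate is
$$-\sum_l\mathbb E\log s_l\ge m\log(1/\sigma)+\sum_l\mathbb E_p\log|\partial_l\phi|.$$
Part (a) gives the matching upper bound.

(c) Suppose instead that $\mathrm{MI}(Z;X)/N$ is bounded along a subsequence, on which we may assume $s_N\to s\in[0,\infty]$. The barycentres in Lemma D.1 converge to $p$, and their characteristic functions are bounded in modulus by $e^{-s_N^2|t|^2/2}$. Hence $s\le1$.

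The lemma gives a channel of finite rate, supported on $\{\mathcal N(z,s^2I_m):z\in\mathbb R^m\}$, with $\mathsf J=0$. Finite rate forces $s>0$. Since the barycentre is $p$, the mean $z$ has law $\mathcal N(0,(1-s^2)I_m)$.

By the proof of Proposition 5, each $\phi_t$ equals $\mathbb E[\psi_t(z)|X_1]$ for a square-integrable $\psi_t$. This is zero if $s=1$. Otherwise it is a Gaussian integral that extends to an entire function on $\mathbb C^m$. For $u_t\ne0$, neither $a\max(w\cdot u_t,0)$ nor $a\tanh(w\cdot u_t)$ has such an extension. ∎

**Proof of Proposition 8.** The sublevel sets of $\mathrm{KL}(\cdot\|p_0)$ are weakly sequentially compact in $L^1(p_0)$. The quadratic term is weakly sequentially continuous, by bounded convergence. So a minimizer $p$ exists, and it is unique by strict convexity.

Put $e=y-f_p(u)$ and $p'\propto\exp(\alpha\sigma^{-2}\mathbb E[e\,\varphi(\cdot,u)])\,p_0$. Up to a constant, the functional equals
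$$\mathrm{KL}(\nu\|p')+\frac\alpha{2\sigma^2}\mathbb E(f_\nu(u)-f_p(u))^2.$$
Moving from $p$ to $(1-t)p+tp'$ lowers the first term by at least $t\,\mathrm{KL}(p\|p')$ and raises the second by $O(t^2)$. Hence $p=p'$.

Now substitute $f_x(u)=f_p(u)+N^{-1/2}W_N(\phi_u)$ in the posterior. With $e_t=y_t-f_p(u_t)$, it takes the form of Proposition 2 with
$$\ell_N=\frac1{\sigma^2\sqrt N}\Big(\sum_{t\le n}e_t\phi_{u_t}-\alpha N\,\mathbb E[e\,\phi_u]\Big),\qquad H_N=\frac1{\sigma^2N}\sum_{t\le n}\phi_{u_t}\otimes\phi_{u_t}.$$
Uniformly over data sets, $\ell_N/\sqrt N$ is bounded, and $Q_N(H_N)$ is non-negative and bounded in $L^2(p^N)$. Since $\ell_N$ is centred, there is a constant $c$ with
$$\mathbb E_{p^N}e^{2U_N}\le\big(\mathbb E_pe^{2\ell_N/\sqrt N}\big)^N\le e^{c\|\ell_N\|^2}.$$

Let $H=\alpha\sigma^{-2}\mathbb E[\phi_u\otimes\phi_u]$. Theorem 4.1 thus applies along any sequence of data sets for which $\ell_N$ converges in $\mathbb H$ and $H_N\to H$ in trace norm. Its limit does not depend on $\lim\ell_N$. By a subsequence argument, its conclusions hold uniformly over $\ell_N$ in any compact set, as $N\to\infty$ and $\|H_N-H\|_{\rm tr}\to0$.

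The central limit theorem in Hilbert space shows that $(\ell_N)$ is tight. The law of large numbers in the separable Banach space of trace-class operators gives $H_N\to H$. Convergence in probability follows. ∎

**Proof of Proposition 9.** We may assume that $\pi$ is centred. Write
$$F(C)=\operatorname{tr}\kappa(S^{-1/2}CS^{-1/2}),\qquad R(C,D)=\tfrac12\log\frac{\det C}{\det D}.$$
Taking $Z\sim\mathcal N(0,C-D)$ and $k(\cdot|z)=\mathcal N(z,D)$ gives divergence $F(C)$ and information $R(C,D)$. Hence $\mathcal E^{\rm inf}(M)\le\Delta_S(\log M)$.

Conversely, take a SID $q$ with finite divergence and information at most $\log M$. Let $C=\operatorname{Cov}X$ and $D=\mathbb E\operatorname{Cov}(X|Z)$. Then $D$ is diagonal and $D\preceq C$. Let $\delta\ge0$ be the differential entropy of $\mathcal N(0,C)$ minus that of $X$. A direct computation, and the Gaussian maximum entropy bound applied conditionally on $Z$, give
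$$\mathrm{KL}(q\|\pi)\ge F(C)+\delta,\qquad R(C,D)\le\log M+\delta.$$
In particular $D\succ0$. If $R(C,D)\le\log M$, we are done. Otherwise put $C_\theta=D+\theta(C-D)$, and choose $\theta\in[0,1]$ with $R(C_\theta,D)=\log M$. The sum $F(C_\theta)+R(C_\theta,D)$ equals $\frac12\operatorname{tr}(S^{-1}C_\theta)$ plus a constant, so it is non-decreasing in $\theta$. Hence $F(C_\theta)\le F(C)+\delta\le\mathrm{KL}(q\|\pi)$.

For the last claim, use the Gaussian construction with $R=R(C,D)\le\log M-t$. Let $c_j$ be the canonical correlations of $Z$ and $X$, so that $R=-\frac12\sum_j\log(1-c_j^2)$. In canonical coordinates, the log-density ratio $\imath$ in (1) has the law of $R+\sum_jc_j\xi_j\xi_j'$, with independent standard Gaussians $\xi_j,\xi_j'$. For $0<s\le1$, Bernoulli's inequality gives
$$\mathbb Ee^{s(\imath-R)}=\prod_j(1-s^2c_j^2)^{-1/2}\le e^{s^2R}.$$
Since $\log(1+v)\le v^s/s$, the last term in (1) is at most $s^{-1}\exp(-st+s^2\log M)$. Take $s=t/(2\log M)$. ∎
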